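# How Far Standard Bandit Algorithms Go under a Budget: A Hardest Instance and a Tight Lower Bound for Reductions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study budgeted multi-armed bandits whose arms return i.i.d. reward–cost pairs in $[0,1]^2$, with arbitrary dependence inside a pair. Let $K$ be the number of arms and $\rho$ the best ratio of expected reward to expected cost. We first show that, for given ratios, the Bernoulli instance in which the cost equals one minus the reward is essentially the hardest. Any regret bound for these instances transfers to all instances at every finite budget. The price is a factor $1+\epsilon$ in the regret and in the budget, plus a term $O_\epsilon(K(1+\rho))$. The proof is a black-box reduction to standard Bernoulli bandits that needs neither the budget nor a lower bound on the costs.

We then find the limit of reductions that apply one fixed, order-preserving converter to each arm and pass its i.i.d. outputs to a consistent standard algorithm. As $\rho\to\infty$, each such reduction exceeds the optimal asymptotic regret by a factor $\Omega(\rho/\ln\rho)$ on some instances, with a constant depending on the converter. A simple reduction attains this order.

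*Keywords:* Budgeted Multi-Armed Bandits, Black-Box Reductions, Regret Lower Bounds

## 1. Introduction

In a multi-armed bandit (MAB) problem, a player repeatedly chooses one of $K$ arms and collects its random reward. The standard version, which counts rounds, is understood down to the leading constant of the regret [2, 3, 4, 5]. In the budgeted version each pull also has a random cost, and play ends when the costs exceed a budget $B$.

Xia et al. [1] asked whether extensions of standard algorithms suffice for the budgeted problem. They adapted UCB1 and $\epsilon$-GREEDY and, for suitable parameters, proved $O(\ln B)$ bounds in terms of the means of the arms. They also proved a lower bound for independent Bernoulli rewards and costs. The constants in their upper and lower bounds do not meet.

Other work has likewise treated one algorithm at a time. Thompson sampling was extended in [6]. Watanabe et al. [7] extended KL-UCB and proved asymptotic optimality for Bernoulli rewards and costs. Cayci et al. [8] exploited the correlation between reward and cost, and obtained bounds that are optimal up to a constant for Gaussian arms. Heyden et al. [9] used asymmetric confidence intervals.

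We ask how far the bounds of [1] can be improved, and how much of the improvement is available from standard algorithms used without modification. We give two answers.

1. **For bounds in terms of the ratios, almost nothing is lost.** Up to factors $1+\epsilon$ and an additive $O_\epsilon(K(1+\rho))$, the hardest instance is a standard Bernoulli bandit in which each failure costs one unit (Theorem 4). This determines the best coefficient of $\ln B$ that can be stated in terms of the ratios. The same coefficient is the best in terms of the means whenever the two means of each suboptimal arm sum to at most one (Corollary 5).
2. **Instance by instance, the worst loss is of order $\rho/\ln\rho$.** Every reduction with a fixed converter (Section 3.1) and a consistent standard algorithm loses this factor on some instances as $\rho\to\infty$ (Theorem 7). One reduction never loses more (Theorem 6).

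To our knowledge, neither statement has appeared before.

The first result faces two difficulties. An arbitrary algorithm carries a guarantee only on i.i.d. inputs, so the reduction must produce exact Bernoulli samples with an unknown mean. Moreover, the familiar way of doing this, the Bernoulli race [12], uses twice as many pulls as we can afford. We construct a rule that usually answers early, and we show that a rarely used second stage cancels its error exactly.

Exact simulation of this kind is the subject of Bernoulli factories [10]. The idea of making an early answer compatible with a later one through hypergeometric averages is due to Nacu and Peres [11]. Rounding observations by Bernoulli trials comes from [13].

## 2. Problem Setup

We use the model of [1]. An instance is $\mathbf P=(P_1,\dots,P_K)$, where each $P_i$ is a law on $[0,1]^2$ with means $\mu_i^r,\mu_i^c\in(0,1)$. Each pull of arm $i$ returns a fresh pair $(r,c)\sim P_i$. A unique arm, labelled $1$ in the analysis, maximizes $\rho_i=\mu_i^r/\mu_i^c$. Put $\rho=\rho_1$ and

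$$s_i=\mu_i^r+\mu_i^c,\qquad g_i=\frac{\rho_i}{1+\rho_i},\qquad d_i=g_1-g_i,\qquad \Delta_i=\rho\mu_i^c-\mu_i^r=(1+\rho)s_id_i. \tag{1}$$

We write $\mathrm{KL}$ for relative entropy and $kl$ for its Bernoulli version.

Policies may be randomized and are not told $B$, so a run can be imagined to continue forever. Let $\tau$ be the first pull at which the total cost exceeds $B$. The player keeps the rewards of the pulls before $\tau$. The regret $R^\pi(B;\mathbf P)$ is the expected reward of the best policy that knows $\mathbf P$ and $B$, minus that of $\pi$. Let $T_i$ count the pulls of arm $i$ up to and including $\tau$, and let $G=\sum_i\Delta_i\mathbb ET_i$.

**Lemma 1.** $|R^\pi(B;\mathbf P)-G|\le1+\rho$.

*Proof.* Optional stopping gives $\mathbb E\sum_{t\le\tau}r_t=\rho\,\mathbb E\sum_{t\le\tau}c_t-G$. The total cost lies in $(B,B+1]$, and the forfeited reward is at most $1$. Hence every policy earns between $\rho B-G-1$ and $\rho(B+1)-G$. The best policy therefore earns between $\rho B-1$ and $\rho(B+1)$. ∎

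Following [1], let $\mu^c_{\min}=\min_i\mu_i^c$ and $\tau_B=\lceil 2B/\mu^c_{\min}\rceil$. For $t\ge\tau_B$, the Azuma–Hoeffding inequality gives $\mathbb P(\tau>t)\le e^{-t(\mu^c_{\min})^2/2}$. So on a fixed instance

$$\mathbb E(\tau-\tau_B)^+=O(1). \tag{2}$$

A policy is *consistent* if its regret is $o(B^a)$ for every $a>0$ on every instance. Consistency of a standard algorithm is defined in the same way, with the horizon in place of $B$. Define

$$\mathcal I_i=\max_{0\le\lambda\le1}\mathbb E_{P_i}\ln\bigl(1+\lambda(\rho c-r)\bigr),\qquad C^*(\mathbf P)=\sum_{i\ge2}\frac{\Delta_i}{\mathcal I_i}.$$

**Proposition 2.** Every consistent policy has $\liminf_{B\to\infty}R/\ln B\ge C^*(\mathbf P)$. One policy has $R/\ln B\to C^*(\mathbf P)$ on every instance.

This benchmark is a routine adaptation of [3, 4, 14], and we claim no novelty for it. Appendix D gives a proof.

Finally, let $H_x$ be the law of $(Y,1-Y)$ with $Y\sim\mathrm{Ber}(x/(1+x))$. Its ratio is $x$. The *complementary instance* of $\mathbf P$ is $\mathbf P^\circ=(H_{\rho_1},\dots,H_{\rho_K})$.

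## 3. Algorithms

### 3.1. Reductions to Standard MAB

A *converter* is a randomized rule that pulls a single arm until a stopping time of finite mean, and then outputs a fixed number $m$ of values in $[0,1]$. We impose two conditions.

- For every arm law $P$, the $m$ outputs are i.i.d. Their mean is denoted by $f(P)$.
- If $P$ has a smaller ratio than $Q$, then $f(P)<f(Q)$.

The converter is *binary* if its outputs lie in $\{0,1\}$. We write $q(P)$ for the expected number of pulls in a call, divided by $m$.

A *reduction* combines a converter with a standard algorithm $\mathcal A$ that does not need to know its horizon.

**Algorithm 1 (Reduction).** Start with an empty queue for each arm. In each *virtual round*:

1. Ask $\mathcal A$ for an arm $i$.
2. If the queue of arm $i$ is empty, fill it by a fresh call of the converter on that arm.
3. Remove the first entry of the queue and give it to $\mathcal A$ as its reward.

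Thus $\mathcal A$ faces a standard bandit with means $f(P_i)$. Let $M_i(T)$ count its requests for arm $i$ in the first $T$ virtual rounds.

### 3.2. Binary Converters

Round each observed pair by independent trials $\tilde r\sim\mathrm{Ber}(r)$ and $\tilde c\sim\mathrm{Ber}(c)$. The *race* tosses a fair coin after each pull. On heads it outputs $1$ if $\tilde r=1$, and on tails it outputs $0$ if $\tilde c=1$. Otherwise it continues. Its output is $\mathrm{Ber}(g_i)$, and $q(P_i)=2/s_i$.

The next lemma removes the factor $2$ for all laws at once. It is proved in Appendix B.

**Lemma 3.** For every $\epsilon\in(0,1)$ there is a binary converter, using only the rounded pairs, such that on every arm $i$:

(a) the outputs are i.i.d. $\mathrm{Ber}(g_i)$, and $q(P_i)\le(1+\epsilon)/s_i$;

(b) almost surely, a call outputs no more zeros than it has pulls with $\tilde c=1$.

### 3.3. A Real-Valued Converter

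**Algorithm 2 (Pooled race, $m=1$).**

1. Pull the arm until the accumulated reward $\hat r$ and cost $\hat c$ satisfy $U:=\hat r+\hat c\ge1$. Then $U<3$.
2. With probability $U/3$, output $\hat r/U$. Otherwise discard these pulls and start again.

If step 1 takes $N$ pulls, Wald's identity gives $\mathbb E\hat r=\mu_i^r\mathbb EN$ and $\mathbb EU=s_i\mathbb EN$. So the output has mean $\mathbb E\hat r/\mathbb EU=g_i$, and $q(P_i)=3/s_i$.

## 4. Regret Analysis

### 4.1. Upper Bounds of the Regrets

Let $\mathrm{Reg}^{\mathcal A}(T)=\sum_id_i\mathbb EM_i(T)$ be the regret of $\mathcal A$ on the standard Bernoulli bandit with means $g_1,\dots,g_K$.

**Theorem 4.** For every $\epsilon\in(0,1)$ there is a constant $C_\epsilon$ such that the following hold for all $K$, all $B>0$ and all instances $\mathbf P$.

(I) For every standard algorithm $\mathcal A$, the reduction using the converter of Lemma 3 satisfies

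$$R(B;\mathbf P)\le(1+\epsilon)(1+\rho)\,\mathrm{Reg}^{\mathcal A}\bigl(\lceil(1+\epsilon)(1+\rho)B\rceil\bigr)+C_\epsilon K(1+\rho).$$

(II) For every budgeted policy $\pi$ there is a policy $\pi'$, depending only on $\pi$ and $\epsilon$, such that

$$R^{\pi'}(B;\mathbf P)\le(1+\epsilon)\,R^\pi\bigl((1+\epsilon)B;\mathbf P^\circ\bigr)+C_\epsilon K(1+\rho).$$

A general regret bound in terms of the ratios must hold on $\mathbf P^\circ$. Part (II) says that, up to the stated slack, this is the only obstacle to improving such a bound.

**Corollary 5.** Let

$$C^\circ=(1+\rho)\sum_{i\ge2}\frac{d_i}{kl(g_i,g_1)}=\sum_{i\ge2}\frac{\Delta_i}{s_i\,kl(g_i,g_1)}.$$

If $\mathcal A$ is Bernoulli Thompson sampling, the reduction of Theorem 4 has $\limsup R/\ln B\le(1+\epsilon)C^\circ$ on every instance.

Conversely, fix any means with $s_i\le1$ for $i\ge2$. On some instance with these means, every consistent policy has $\liminf R/\ln B\ge C^\circ$. For arbitrary ratios, the same lower bound holds on $\mathbf P^\circ$.

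*Proof.* Thompson sampling satisfies $\limsup\mathbb EM_i(T)/\ln T\le1/kl(g_i,g_1)$ [5], which gives the upper bound.

For the converse, let arm $i\ge2$ return $(1,0)$ with probability $\mu_i^r$, $(0,1)$ with probability $\mu_i^c$, and $(0,0)$ otherwise. The arms of $\mathbf P^\circ$ are of this form. The concave function $\mu_i^r\ln(1-\lambda)+\mu_i^c\ln(1+\lambda\rho)$ is maximized at $\lambda=1-g_i/g_1$. Hence $\mathcal I_i=s_i\,kl(g_i,g_1)$, and Proposition 2 applies. ∎

On easier instances $C^*$ can be much smaller than $C^\circ$. The pooled race adapts to such instances, as Appendix C shows.

**Theorem 6.** There is an absolute constant $C_0$ such that the reduction combining Algorithm 2 with DMED [4] satisfies, on every instance,

$$\limsup_{B\to\infty}\frac{R(B;\mathbf P)}{\ln B}\le C_0\,\frac{2+\rho}{\ln(2+\rho)}\,C^*(\mathbf P).$$

### 4.2. Proof of Theorem 4

For (I), let $\sigma=\lceil(1+\epsilon)(1+\rho)B\rceil$. For (II), let $\mathcal A$ run $\pi$ and report each bit $Y$ to it as the pair $(Y,1-Y)$, and let $\pi'$ be the resulting reduction. In this case let $\sigma$ be the virtual round in which the number of delivered zeros first exceeds $(1+\epsilon)B$.

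Run the reduction without a budget. Let $t^*$ be the number of pulls made by the end of virtual round $\sigma$. Let $S$ be their total cost, and let $Z$ be the number of zeros delivered by then. We split $G$ at $t^*$.

**(S1) Pulls up to $t^*$.** Arm $i$ receives $\lceil M_i(\sigma)/m\rceil$ calls, and whether a call is among these is determined before it begins. By Wald's identity, Lemma 3(a) and (1), these pulls contribute at most

$$(1+\epsilon)(1+\rho)\sum_id_i\bigl(\mathbb EM_i(\sigma)+m\bigr). \tag{3}$$

**(S2) Pulls after $t^*$.** We have $\Delta_i\le\rho\mu_i^c$, and the event $\{t^*<t\le\tau\}$ is determined before pull $t$. So these pulls contribute at most $\rho\,\mathbb E(B+1-S)^+$.

Since $\mathbb E[(1+\epsilon)^{\tilde c}\mid c]=1+\epsilon c\le e^{\epsilon c}$, the running product of $(1+\epsilon)^{\tilde c_t}e^{-\epsilon c_t}$ is a nonnegative supermartingale. Stopping it at $t^*$ and using Lemma 3(b) gives

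$$\mathbb E\bigl[(1+\epsilon)^Ze^{-\epsilon S}\bigr]\le1.$$

We also have $\mathbb E(1+\epsilon)^{-Z}\le e^{-\epsilon B}$. In case (II), this follows from $Z>(1+\epsilon)B$ and $(1+\epsilon)\ln(1+\epsilon)\ge\epsilon$. In case (I), each delivered bit is zero with probability at least $1/(1+\rho)$ given the history of $\mathcal A$, so

$$\mathbb E(1+\epsilon)^{-Z}\le\Bigl(1-\frac{\epsilon}{(1+\epsilon)(1+\rho)}\Bigr)^\sigma\le e^{-\epsilon B}.$$

By Cauchy–Schwarz, $\mathbb Ee^{\epsilon(B-S)/2}\le1$. Since $x^+\le e^{x-1}$, this gives $\mathbb E(B-S)^+\le1/\epsilon$. The contribution of this step is at most $\rho(1+1/\epsilon)$.

**(S3) Conclusion.** In case (I), $\sum_id_i\mathbb EM_i(\sigma)=\mathrm{Reg}^{\mathcal A}(\sigma)$. In case (II), the virtual run is exactly a run of $\pi$ on $\mathbf P^\circ$, where every $s_i=1$. Thus $(1+\rho)\sum_id_i\mathbb EM_i(\sigma)$ is the quantity $G$ of that run at budget $(1+\epsilon)B$. Since $d_i\le1$ and $m$ depends only on $\epsilon$, Lemma 1 completes both parts. ∎

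### 4.3. Lower Bound for Reductions

**Theorem 7.** Fix a converter. Let $\mathcal A$ be consistent on all standard bandits with rewards in $[0,1]$. If the converter is binary, consistency on Bernoulli bandits suffices. There is a constant $c_0>0$, depending only on the converter, with the following properties.

(I) For $\rho\ge2$, let $\mathbf P$ consist of the two deterministic arms $(\frac12,\frac1{2\rho})$ and $(\frac1\rho,\frac1\rho)$. Then the reduction satisfies

$$\liminf_{B\to\infty}\frac{R(B;\mathbf P)}{\ln B}\ge c_0\,\frac{\rho}{\ln\rho}\,C^*(\mathbf P).$$

(II) Suppose the converter is binary. Let $\mathbf P$ have two arms with independent Bernoulli rewards and costs, with means $(\frac{1+\delta}2,\frac12)$ and $(1-\delta,1-\delta)$. For all sufficiently small $\delta>0$, the same lower limit is at least $c_0C^*(\mathbf P)/\delta$.

*Proof.* **(S1) Pulls of arm 2.** Let $\nu$ be the output law of arm 2. Let $\nu'$ be a law on $[0,1]$ with mean above $f(P_1)$ and $\mathrm{KL}(\nu\|\nu')<\infty$, chosen Bernoulli in the binary case. We claim that

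$$\liminf_{B\to\infty}\frac{\mathbb ET_2}{\ln B}\ge\frac{q(P_2)}{\mathrm{KL}(\nu\|\nu')}. \tag{4}$$

Take $T=\lfloor B/(2m(q(P_1)+q(P_2)))\rfloor$. The first $T$ virtual rounds make at most $T$ calls on each arm. By the law of large numbers, they use at most $B$ pulls with probability tending to one, and so they fit within the budget.

By Fact 1 in Appendix A, for each $\xi>0$ these rounds request arm 2 at least $\ell=(1-\xi)\ln T/\mathrm{KL}(\nu\|\nu')$ times with probability tending to one. The first $\lceil\ell/m\rceil$ calls on arm 2 use $(1+o(1))\ell\,q(P_2)$ pulls almost surely. This proves (4).

By Lemma 1, the ratio of $\liminf R/\ln B$ to $C^*$ is therefore at least

$$\mathcal I_2\,q(P_2)/\mathrm{KL}(\nu\|\nu'). \tag{5}$$

**(S2) Pulls per output.** Put $\phi(x)=f(H_x)$. This function is strictly increasing, so it takes values in $(0,1)$. Let $\gamma=\phi(5/3)-\phi(4/3)>0$. In both parts $P_2$ has ratio $1$. Every law $Q$ of ratio $2$ thus has $f(Q)-f(P_2)\ge\gamma$, and Fact 2 gives

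$$q(P_2)\ge2\gamma^2/\mathrm{KL}(P_2\|Q). \tag{6}$$

**(S3) Proof of (I).** Let $Q$ return $(1,0)$ with probability $1/(1+\rho)$ and $(1/\rho,1/\rho)$ otherwise. Its ratio is $2$, and $\mathrm{KL}(P_2\|Q)=\ln(1+1/\rho)\le1/\rho$. Hence $q(P_2)\ge2\gamma^2\rho$.

Next, Fact 2 applied to $H_1$ and $H_{2\rho}$ yields

$$(1-\phi(1))\ln\frac1{1-\phi(2\rho)}-\ln2\le kl\bigl(\phi(1),\phi(2\rho)\bigr)\le q(H_1)\ln(1+2\rho).$$

So $-\ln(1-\phi(2\rho))\le C\ln\rho$, where $C$ depends only on the converter. Let $\nu'$ return $1$ with probability $\phi(2\rho)$ and a draw from $\nu$ otherwise. Its mean is at least $\phi(2\rho)>f(P_1)$, and $\mathrm{KL}(\nu\|\nu')\le C\ln\rho$. Finally, $\mathcal I_2=\ln(2-1/\rho)\ge\ln(3/2)$. Substituting into (5) proves (I).

**(S4) Proof of (II).** Take $Q=\mathrm{Ber}(2/3)\otimes\mathrm{Ber}(1/3)$ in (6). All its atoms have mass at least $1/9$, so $q(P_2)\ge2\gamma^2/\ln9$.

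Fact 2 applied to $H_1$ and $H_{1+x}$ gives $|\phi(1+x)-\phi(1)|=O(|x|)$ as $x\to0$. Also,

$$\phi(1-\delta)<f(P_2)<f(P_1)<\phi(1+2\delta).$$

Hence $\nu'=\mathrm{Ber}(\phi(1+2\delta))$ is admissible in (4), and $\mathrm{KL}(\nu\|\nu')=O(\delta^2)$.

For $\delta\le1/2$, the variable $(1+\delta)c-r$ on arm 2 has mean at least $\delta/2$ and second moment at most $4\delta$. Using $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$, with $\lambda=1/16$, we get $\mathcal I_2\ge\delta/64$. Now (5) proves (II). ∎

### 4.4. Discussions

**(A) Comparison with [1].** The coefficient of $\ln B$ proved in [1] for Budget-UCB is $(3+2\sqrt2)\sum_{i\ge2}(1+\rho)^2/\Delta_i$. Pinsker's inequality gives the smaller bound $C^\circ\le\sum_{i\ge2}s_i(1+\rho)^2/(2\Delta_i)$.

Example 2 of [1] multiplies all expected costs by $\theta$, and its upper and lower bounds then have different orders in $\theta$. Under this scaling $\Delta_i$ is fixed and $kl(g_i,g_1)=\Theta(\theta)$. So $C^\circ=\Theta(1/\theta)$, which is the order of their lower bound. This order also follows from the variance bounds of [8]. For small $\theta$ we have $s_i\le1$, and Corollary 5 gives the exact best coefficient that is valid for every law with these means.

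**(B) Explicit constants.** Our proof does not give an explicit $C_\epsilon$. With the plain race, no outputs are left in the queues and property (b) still holds. Section 4.2 with $\epsilon=1$ then gives

$$R(B;\mathbf P)\le2(1+\rho)\,\mathrm{Reg}^{\mathcal A}\bigl(\lceil2(1+\rho)B\rceil\bigr)+3(1+\rho).$$

**(C) Scope of the lower bound.** Theorem 7 concerns a fixed converter. It does not cover converters that are tuned to $\rho$ or that consult other arms. Nor does it cover policies that alter the index itself, such as those of [1] and of Proposition 2.

## 5. Conclusions

For bounds in terms of the ratios, budgeted bandits reduce to standard Bernoulli bandits with an arbitrarily small multiplicative loss and an additive $O_\epsilon(K(1+\rho))$. For instance-wise asymptotic regret, the best reductions with a fixed converter lose a factor of order $\rho/\ln\rho$ in the worst case. It remains open how small $C_\epsilon$ can be, and whether a converter that knows an upper bound on $\rho$ can keep the loss bounded by an absolute constant.

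## References

[1] Y. Xia, T. Qin, W. Ding, H. Li, X.-D. Zhang, N. Yu, T.-Y. Liu. Finite budget analysis of multi-armed bandit problems. *Neurocomputing*, 2017.

[2] T. L. Lai, H. Robbins. Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.*, 1985.

[3] A. Burnetas, M. Katehakis. Optimal adaptive policies for sequential allocation problems. *Adv. Appl. Math.*, 1996.

[4] J. Honda, A. Takemura. An asymptotically optimal bandit algorithm for bounded support models. *COLT*, 2010.

[5] E. Kaufmann, N. Korda, R. Munos. Thompson sampling: an asymptotically optimal finite-time analysis. *ALT*, 2012.

[6] Y. Xia, H. Li, T. Qin, N. Yu, T.-Y. Liu. Thompson sampling for budgeted multi-armed bandits. *IJCAI*, 2015.

[7] R. Watanabe, J. Komiyama, A. Nakamura, M. Kudo. KL-UCB-based policy for budgeted multi-armed bandits with stochastic action costs. *IEICE Trans. Fundamentals*, 2017.

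[8] S. Cayci, A. Eryilmaz, R. Srikant. Budget-constrained bandits over general cost and reward distributions. *AISTATS*, 2020.

[9] M. Heyden, V. Arzamasov, E. Fouché, K. Böhm. Budgeted multi-armed bandits with asymmetric confidence intervals. arXiv:2306.07071.

[10] M. Keane, G. O'Brien. A Bernoulli factory. *ACM Trans. Model. Comput. Simul.*, 1994.

[11] Ş. Nacu, Y. Peres. Fast simulation of new coins from old. *Ann. Appl. Probab.*, 2005.

[12] S. Dughmi, J. Hartline, R. Kleinberg, R. Niazadeh. Bernoulli factories and black-box reductions in mechanism design. *STOC*, 2017.

[13] Shipra Agrawal, N. Goyal. Analysis of Thompson sampling for the multi-armed bandit problem. *COLT*, 2012.

[14] Shubhada Agrawal, S. Juneja, W. Koolen. Regret minimization in heavy-tailed bandits. *COLT*, 2021.

[15] I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.*, 1975.

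[16] J. Hájek. Limiting distributions in simple random sampling from a finite population. *Publ. Math. Inst. Hungar. Acad. Sci.*, 1960.

## Appendix A. Important Facts

**Fact 1 (change of measure [2]).** Consider two bandits that differ only in arm $i$, whose law is $\nu$ in the first and $\nu'$ in the second, with $0<\mathrm{KL}(\nu\|\nu')<\infty$. Suppose that on the second bandit an algorithm pulls the other arms $o(T^a)$ times in expectation during $T$ rounds, for every $a>0$. Then on the first bandit, for every $\xi\in(0,1)$, it pulls arm $i$ at least $(1-\xi)\ln T/\mathrm{KL}(\nu\|\nu')$ times with probability tending to one.

Indeed, let $\ell$ be the integer part of this number, and let $E$ be the event of at most $\ell$ pulls. By the law of large numbers, the log-likelihood ratio of the first $\ell$ observations is at most $(1-\xi/2)\ln T$ with probability $1-o(1)$. Thus $\mathbb P(E)\le T^{1-\xi/2}\mathbb P'(E)+o(1)$, which tends to zero by Markov's inequality.

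**Fact 2 (data processing).** Every converter satisfies

$$2(f(P)-f(Q))^2\le kl(f(P),f(Q))\le q(P)\,\mathrm{KL}(P\|Q).$$

The first inequality is Pinsker's. For the second, Wald's identity shows that the transcripts of a call have divergence $m\,q(P)\mathrm{KL}(P\|Q)$. Rounding the outputs produces $m$ i.i.d. bits of mean $f(P)$ or $f(Q)$, and this cannot increase the divergence.

**Fact 3 (sampling without replacement).** Draw $n$ items without replacement from $N$ items with empirical law $z$ on a finite set. Let $x$ be the empirical law of the sample.

(a) If $W$ is a closed convex set of laws and $\Gamma=\min_{y\in W}\mathrm{KL}(y\|z)$, then $\mathbb P(x\in W)\le e^{-n\Gamma}$.

This is trivial if $\Gamma=\infty$. Otherwise the minimizer $x^*$ satisfies $\sum y\ln(x^*/z)\ge\Gamma$ for all $y\in W$ with $y\ll z$ [15]. By Maclaurin's inequality, the product of $x^*/z$ over the sample has mean at most $1$. Markov's inequality gives the claim.

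(b) Suppose the items carry uniformly bounded values with mean $0$ and variance tending to $V$. Suppose also that $N\to\infty$ and $n/N$ tends to a limit in $(0,1)$. Then the sample mean divided by $\sqrt{1/n-1/N}$ converges in law to $\mathcal N(0,V)$ [16]. For $V=0$ this is Chebyshev's inequality.

## Appendix B. Proof of Lemma 3

Discard the rounded pairs $(0,0)$ and call the remaining pairs *symbols*. They are i.i.d. with some law $p=(p_{10},p_{01},p_{11})$. For any $p$ in the closed simplex, define

$$a(p)=p_{10}+p_{11},\qquad b(p)=p_{01}+p_{11},\qquad w(p)=a(p)+b(p)\in[1,2],\qquad g(p)=\frac{a(p)}{w(p)}.$$

On arm $i$ we have $g(p)=g_i$, and a symbol takes $w(p)/s_i$ pulls on average.

Call a rule *exact* if it outputs $m$ i.i.d. $\mathrm{Ber}(g(p))$ bits for every $p$. Define its *overhead* at $p$ as $w(p)\,\mathbb E_p[\text{symbols read}]/m$. For part (a), it suffices to find an exact rule with overhead at most $1+7\epsilon$ everywhere, and then to rescale $\epsilon$.

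Part (b) holds for every exact rule. Suppose that an input word containing $j$ symbols with $\tilde c=1$ leads with positive probability to an output with $l>j$ zeros. Under $p=(1-2\xi,\xi,\xi)$, that output then has probability $\Omega(\xi^j)$ as $\xi\to0$. Exactness requires $O(\xi^l)$, a contradiction.

### B.1. Reduction to a Local Statement

**Lemma 8.** For each $p_0$ there is an exact rule whose overhead is bounded on the simplex and is at most $1+3\epsilon$ in a neighbourhood of $p_0$.

Assume this lemma. By compactness, finitely many of these neighbourhoods cover the simplex, and for some $\xi>0$ every ball of radius $\xi$ lies in one of them. Let $C$ bound the overheads of the corresponding rules.

Read a pilot sample of $n_0$ symbols. Choose $n_0$ so that, for every $p$, its empirical law is within $\xi$ of $p$ with probability at least $1-\epsilon/C$. Select a neighbourhood containing the $\xi$-ball around this empirical law. Then repeat its rule on fresh symbols to produce $m$ bits, where $m\ge n_0/\epsilon$ is a common multiple of the output lengths.

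The combined rule is exact given any pilot sample. Its overhead is at most $2\epsilon+(1+3\epsilon)+\epsilon\le1+7\epsilon$. It remains to prove Lemma 8.

### B.2. Construction of the Local Rule

First suppose $g(p_0)\in\{0,1\}$, so that $p_0$ gives no mass to $(1,1)$. Read one symbol. Output $1$ on $(1,0)$ and $0$ on $(0,1)$. On $(1,1)$, output the complement of a fresh race bit. The output has mean $p_{10}+p_{11}(1-g(p))=g(p)$. The overhead is at most $(1+p_{11})(1+2p_{11})$, as required.

From now on let $g_0=g(p_0)\in(0,1)$ and $w_0=w(p_0)$. Put

$$v=g_0(1-g_0),\qquad v_0=\frac{v(2-w_0)}{w_0^2},\qquad v_1=v-\frac{w_0v_0}{1+\epsilon}>0.$$

Choose $\eta\in(0,v]$ with $\eta^{\epsilon v/2}\le1/(16e)$, and set

$$L=\Bigl\lceil\frac{40}{\epsilon\eta}\Bigr\rceil,\qquad\delta=\frac{\epsilon}{4(L+2)},\qquad n=\Bigl\lceil\frac{(1+\epsilon)m}{w_0}\Bigr\rceil,\qquad N=Lm.$$

Note that $m/2\le n\le2m$. We will choose a constant $M$, then a constant $M'$, and finally a large $m$.

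Let $x$ and $z$ be the empirical laws of the first $n$ and the first $N$ symbols. Let $\varphi_V$ be the density of $\mathcal N(0,V)$, and let $W=\{y:\|y-p_0\|_1\le M/\sqrt m\}$. For $0\le k\le m$, define

$$\kappa(k\mid x)=\frac{1-\delta}{\sqrt m}\,\varphi_{v_1}\Bigl(\sqrt m\bigl(\tfrac km-g(x)\bigr)\Bigr)\,\mathbf 1\Bigl\{x\in W,\ \bigl|\tfrac km-g_0\bigr|\le\tfrac M{\sqrt m}\Bigr\}.$$

Riemann sums of $\varphi_{v_1}$ with mesh $m^{-1/2}$ tend to $1$, uniformly in the shift. Hence $\sum_k\kappa(k\mid x)\le1$ for large $m$. Under $p_0$ the vector $\sqrt m(x-p_0)$ is tight, and $g$ is Lipschitz. We can therefore fix $M$ so that $\mathbb E_{p_0}\sum_k\kappa(k\mid x)\ge1-2\delta$ for all large $m$.

Given $z$, the first $N$ symbols are in uniformly random order. So neither of the following quantities depends on $p$:

$$\bar\kappa(k\mid z)=\mathbb E[\kappa(k\mid x)\mid z],$$

$$u(k\mid z)=\mathbb P(\text{the race yields its first }m\text{ bits within }N\text{ symbols, and }k\text{ of them are ones}\mid z).$$

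Section B.3 shows that, for large $m$,

$$\bar\kappa(k\mid z)\le u(k\mid z)\quad\text{for all }k\text{ and }z. \tag{7}$$

The rule selects a count $k$ as follows.

1. Read $n$ symbols, and select each $k$ with probability $\kappa(k\mid x)$.
2. If nothing was selected, read on to $N$ symbols. Select each $k$ with probability $\bigl(u(k\mid z)-\bar\kappa(k\mid z)\bigr)/\bigl(1-\sum_j\bar\kappa(j\mid z)\bigr)$.
3. If still nothing was selected, simulate the race on a random ordering of these $N$ symbols, conditioned on yielding fewer than $m$ bits. Complete it to $m$ bits with fresh symbols, and let $k$ be the number of ones.

The output is a uniformly random arrangement of $k$ ones and $m-k$ zeros.

Given $z$, steps 1 and 2 together select $k$ with probability $u(k\mid z)$, and step 3 supplies the rest of the law of the race. Hence $k\sim\mathrm{Bin}(m,g(p))$ for every $p$, and the rule is exact. Its overhead is at most

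$$\frac{w(p)}{m}\Bigl(n+(N+2m)\,\mathbb P_p(\text{step 1 selects nothing})\Bigr).$$

This bound is continuous in $p$. At $p_0$ it is at most $1+2\epsilon+2/m$, which is less than $1+3\epsilon$ for large $m$. Lemma 8 follows.

### B.3. Proof of (7)

We may assume $|k/m-g_0|\le M/\sqrt m$, since otherwise $\bar\kappa=0$.

**(S1) The case $\min(a(z),b(z))\le\eta$.** By symmetry, let $a=a(z)\le\eta$. If $x\in W$, then $na(x)\ge(1+\epsilon)g_0m-O(\sqrt m)$. For large $m$, this is at least $j=k+\lceil\epsilon vm/2\rceil$. Therefore

$$\bar\kappa\le\binom nj a^j\le4^ma^k\eta^{\epsilon vm/2}\le(4e)^{-m}a^k,$$

and $\bar\kappa=0$ if $Na<k$.

If $Na\ge k$, consider the event that each of the first $k$ symbols yields a one and each of the next $m-k$ yields a zero. The first $k$ symbols all have $\tilde r=1$ with probability at least $a^kk!/k^k\ge(a/e)^k$. Each of the next symbols has $\tilde c=1$ with conditional probability at least $1-\eta-1/L\ge1/2$. The coins contribute $2^{-m}$. Thus $u\ge(4e)^{-m}a^k\ge\bar\kappa$.

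**(S2) A formula for $u$.** From now on assume $a(z),b(z)>\eta$. Let $N_1$ and $N_0$ count the ones and zeros that the race produces from all $N$ symbols. Put $N'=N_1+N_0$ and $\hat g=N_1/N'$.

Given $z$, we have $N_1\sim\mathrm{Bin}(Na(z),1/2)$ and $N_0\sim\mathrm{Bin}(Nb(z),1/2)$. Given these counts, the bits are in uniformly random order. Hence $u=\mathbb E[h\mid z]$, where

$$h=\binom mk\binom{N'-m}{N_1-k}\Big/\binom{N'}{N_1}$$

if $N'\ge m$, and $h=0$ otherwise. Uniformly over $N_0,N_1\ge2m$, Stirling's formula gives

$$h=\frac{(1+o(1))\Lambda}{\sqrt{2\pi mv}}\exp\Bigl\{-m\,kl\bigl(\tfrac km,\hat g\bigr)-(N'-m)\,kl\bigl(\tfrac{N_1-k}{N'-m},\hat g\bigr)\Bigr\}, \tag{8}$$

where

$$\Lambda^2=\frac{N_1N_0/N'}{(N_1-k)(N_0-m+k)/(N'-m)}.$$

We have $\Lambda\ge1$, because $yy'/(y+y')$ is increasing in both variables.

**(S3) The case $\|z-p_0\|_1\ge M'/\sqrt m$.** We first show that, whenever $g(y)\in(0,1)$,

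$$\mathrm{KL}(y\|z)\ge w(y)\,kl(g(y),g(z)). \tag{9}$$

Put $\alpha=g(y)/g(z)$ and $\beta=(1-g(y))/(1-g(z))$. Since $(\alpha-1)(\beta-1)\le0$, we have

$$\alpha^{\tilde r}\beta^{\tilde c}\le1+(\alpha-1)\tilde r+(\beta-1)\tilde c.$$

The right side has mean $1$ under $z$. The variational formula for relative entropy then gives $\mathrm{KL}(y\|z)\ge a(y)\ln\alpha+b(y)\ln\beta$, which is (9).

Let $\Gamma=\min_{y\in W}\mathrm{KL}(y\|z)$, attained at $x^*$. Below, $c$ and $C$ denote positive constants that do not depend on $m$, $k$, $z$ or $M'$. By Fact 3(a),

$$\bar\kappa\le Cm^{-1/2}e^{-n\Gamma}, \tag{10}$$

so we may assume $\Gamma<\infty$.

By Chebyshev's inequality, with probability at least $1/2$ both $N_0$ and $N_1$ are within $\sqrt N$ of their conditional means. On this event, for large $m$,

$$N_0,N_1\ge\eta N/3\ge2m,\qquad N'\ge N/3,\qquad|\hat g-g(z)|\le C/\sqrt m.$$

Moreover, $k/m$, $g(x^*)$, $g(z)$ and $\hat g$ all lie in $[\eta/3,1-\eta/3]$. The bounds $2(y-y')^2\le kl(y,y')\le(y-y')^2/(y'(1-y'))$ and the choice of $L$ give

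$$(N'-m)\,kl\bigl(\tfrac{N_1-k}{N'-m},\hat g\bigr)\le\frac{(k-m\hat g)^2}{(N'-m)\hat g(1-\hat g)}\le\frac\epsilon4\,m\,kl\bigl(\tfrac km,\hat g\bigr).$$

The function $\sqrt{kl(y,y')}$ is $|y-y'|$ times a smooth positive function, so it is Lipschitz on $[\eta/3,1-\eta/3]^2$. We also have $|k/m-g(x^*)|\le C/\sqrt m$, and $m/w(x^*)\le n/(1+\epsilon/2)$ for large $m$. Together with (9), this yields

$$\sqrt{m\,kl(k/m,\hat g)}\le\sqrt{n\Gamma/(1+\epsilon/2)}+C.$$

Substituting into (8),

$$u\ge cm^{-1/2}\exp\Bigl\{-\bigl(1+\tfrac\epsilon4\bigr)\Bigl(\sqrt{n\Gamma/(1+\epsilon/2)}+C\Bigr)^2\Bigr\}.$$

Since $1+\epsilon/4<1+\epsilon/2$, this exceeds (10) once $n\Gamma$ exceeds a constant. For $M'>M$, Pinsker's inequality gives $n\Gamma\ge(M'-M)^2/4$. A sufficiently large $M'$ therefore settles this case.

**(S4) The case $\|z-p_0\|_1<M'/\sqrt m$.** Suppose (7) fails in this case for infinitely many $m$. Pass to a subsequence of counterexamples along which $\sqrt m(k/m-g(z))$ converges to a finite number $\zeta$. All limits below are conditional on $z$.

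Under $z$, the variable $(1-g(z))\tilde r-g(z)\tilde c$ has mean zero and variance tending to $v(2-w_0)$. Its average over the first $n$ symbols is $w(x)(g(x)-g(z))$. By Fact 3(b),

$$\sqrt m\,(g(x)-g(z))\Rightarrow\mathcal N\Bigl(0,\ v_0\Bigl(\frac{w_0}{1+\epsilon}-\frac1L\Bigr)\Bigr).$$

Dropping the indicator in $\kappa$ and convolving the two Gaussians, we obtain

$$\limsup\sqrt m\,\bar\kappa\le(1-\delta)\,\varphi_{v-v_0/L}(\zeta). \tag{11}$$

Next, $N'(\hat g-g(z))=(1-g(z))N_1-g(z)N_0$ has mean zero. It is a sum of $N$ independent bounded terms, one for the coin of each symbol. The term for $(\tilde r,\tilde c)$ has variance $((1-g(z))\tilde r+g(z)\tilde c)^2/4$, and the average of these variances tends to $v(3w_0-2)/4$. Since $N'/N\to w_0/2$ in probability, the central limit theorem gives

$$\sqrt m\,(\hat g-g(z))\Rightarrow\mathcal N\Bigl(0,\ \frac{v(3w_0-2)}{Lw_0^2}\Bigr).$$

Expand (8) to second order, using $m/N'\to2/(Lw_0)$. This shows that, in probability,

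$$\sqrt m\,h-\varphi_{v(1-2/(Lw_0))}\bigl(\sqrt m(k/m-\hat g)\bigr)\to0.$$

The two variances add up to

$$v\Bigl(1-\frac2{Lw_0}\Bigr)+\frac{v(3w_0-2)}{Lw_0^2}=v-\frac{v_0}L.$$

By Fatou's lemma, $\liminf\sqrt m\,u\ge\varphi_{v-v_0/L}(\zeta)$. Together with (11), this contradicts $\bar\kappa>u$. So (7) holds, and Lemma 3 is proved. ∎

## Appendix C. Proof of Theorem 6

**(S1) The information per pull.** Consider a standard bandit with rewards in $[0,1]$ and a unique best mean $g_1<1$. DMED satisfies $\limsup\mathbb EM_i(T)/\ln T\le1/D_i$ [4], where

$$D_i=\max_{0\le\lambda\le1}\mathbb E\ln\Bigl(1+\lambda\frac{g_1-Y}{1-g_1}\Bigr)$$

and $Y$ is a reward of arm $i$. Each virtual round of Algorithm 2 uses at least one pull. By (2) and Wald's identity, $\mathbb ET_i\le(3/s_i)\mathbb EM_i(\tau_B)+O(1)$.

Fix $i\ge2$, drop it from the notation, and put $J=sD/3$. It suffices to prove that $\mathcal I/J\le C_0(2+\rho)/\ln(2+\rho)$.

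Let $Z_j=\rho c_j-r_j$, and let $V=\sum_{j\le N}Z_j$, where $N$ is the length of step 1 of Algorithm 2. Then $V\ge-\hat r\ge-2$. If $Y=\hat r/U$, then $(g_1-Y)/(1-g_1)=V/U$. Acceptance weights the pool by $U$, and $\mathbb EU=s\,\mathbb EN$. Therefore

$$3J\,\mathbb EN=\max_{0\le\lambda\le1}\mathbb E\bigl[U\ln(1+\lambda V/U)\bigr]\ge\max_{0\le\lambda\le1/4}\mathbb E\ln(1+\lambda V), \tag{12}$$

where the inequality uses $U\ge1$ and concavity.

**(S2) A bound for moderate gaps.** Let $\lambda^*$ maximize the concave function $F(\lambda)=\mathbb E\ln(1+\lambda Z_1)$ on $[0,1]$. Put

$$\lambda_0=\lambda^*/2,\qquad X_j=\ln(1+\lambda_0Z_j),\qquad\chi=\mathbb EX_1,\qquad\ell=\ln(1+\rho).$$

Then $\mathcal I/2\le\chi\le\mathcal I\le\Delta$ and $X_j\le\ell$. Also $\mathbb Ee^{-X_1}=1-\lambda_0F'(\lambda_0)\le1$. The inequality $e^{-x}-1+x\ge x^2/(2+\ell)$, valid for $x\le\ell$, now gives $\mathbb EX_1^2\le(2+\ell)\chi$.

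At any stage of step 1, the expected number of remaining pulls is at most $3/s$. Hence $\mathbb EN^2\le(6/s)\mathbb EN$. For $\Sigma=\sum_{j\le N}X_j$, Wald's two identities give $\mathbb E\Sigma=\chi\,\mathbb EN$ and

$$\mathbb E\Sigma^2\le2\,\mathrm{Var}(X_1)\,\mathbb EN+2\chi^2\,\mathbb EN^2\le A\chi\,\mathbb EN,\qquad A:=4+2\ell+12\Delta/s.$$

Take $t=1/(2A)$. Then $t\lambda_0\le1/4$ and $t\lambda_0V\ge\max(t\Sigma,-1/2)$. Whenever $y\ge\max(x,-1/2)$, we have $\ln(1+y)\ge x-x^2$. So (12) gives $3J\ge t\chi-t^2A\chi=\chi/(4A)$, and

$$\mathcal I/J\le24\,(4+2\ell+12\Delta/s). \tag{13}$$

**(S3) A bound for large gaps.** By concavity in $Y$, the quantity $D$ is at least its value for a Bernoulli law of the same mean. By (1), $(1-g)/(1-g_1)=1+\Delta/s$. Therefore

$$D\ge kl(g,g_1)\ge d\bigl(\ln(1+\Delta/s)-1\bigr).$$

If $\Delta/s\ge e\sqrt{2+\rho}$, combine this with $\mathcal I\le\Delta=(1+\rho)sd$ to get $\mathcal I/J\le6(1+\rho)/\ln(2+\rho)$. Otherwise (13) gives $\mathcal I/J=O(\sqrt{2+\rho})$. Both bounds have the required form. ∎

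## Appendix D. Proof of Proposition 2

Fix $i\ge2$. Let $Z=\rho c-r$ and $F(\lambda)=\mathbb E_{P_i}\ln(1+\lambda Z)$.

**Lower bound.** Since $F'(0)=\Delta_i>0$, a maximizer $\lambda^*$ lies in $(0,1]$. The left derivative $F'(\lambda^*)$ is nonnegative, and it vanishes unless $\lambda^*=1$. Define $Q$ as $P_i$ weighted by $1/(1+\lambda^*Z)$, plus an atom of mass $F'(\lambda^*)$ at $(1,0)$. Then $Q$ is a probability law, $\mathbb E_QZ=0$, and $\mathrm{KL}(P_i\|Q)\le\mathcal I_i$.

Mixing in slightly more mass at $(1,0)$ makes the ratio exceed $\rho$, with an arbitrarily small increase in divergence. As in [1], the first $\lfloor B\rfloor$ pulls always fit within the budget. Fact 1 and Lemma 1 give $\liminf\mathbb ET_i/\ln B\ge1/\mathcal I_i$.

**Upper bound.** From the first $n$ pairs of arm $j$, form

$$W_{j,n}(x)=\int_0^1\prod_{l\le n}\bigl(1+\lambda(xc_{j,l}-r_{j,l})\bigr)\,d\lambda,$$

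which is continuous and nondecreasing in $x\ge0$. Let $h(t)=1+t\ln^2t$. At round $t$, pull an arm with the largest index $\sup\{x\ge0:W_{j,n_j}(x)\le h(t)\}$, where $n_j$ is its current number of pulls.

The process $W_{1,n}(\rho)$ is a nonnegative martingale of mean one. By Ville's inequality, the index of arm 1 at round $t$ is below $\rho$ with probability at most $1/h(t)$, which is summable. In all other rounds $t\le\tau_B$, a pull of arm $i$ requires $W_{i,n_i}(\rho)\le h(\tau_B)$.

Fix $\xi\in(0,\mathcal I_i/2)$. Choose a closed interval $E\subset[0,1)$ of positive length on which $F\ge\mathcal I_i-\xi$. By Jensen's inequality, $\ln W_{i,n}(\rho)$ is at least $\ln|E|$ plus a sum of $n$ bounded i.i.d. variables with mean at least $\mathcal I_i-\xi$. Hoeffding's inequality and (2) then give

$$\mathbb ET_i\le\frac{\ln h(\tau_B)}{\mathcal I_i-2\xi}+O(1).$$

Since $\ln h(\tau_B)\sim\ln B$, letting $\xi\to0$ and applying Lemma 1 completes the proof. ∎
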